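\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OA}{\mathrm{OA}}

\title{Row-column factorial designs with mixed levels\\ and higher strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A row-column factorial design of strength $t$ is an $m\times n$ array whose entries form a replicated full factorial design, and in which every row and every column is an orthogonal array of strength $t$. Suppose that $m\leq n$ and that the factors have $q_1,\dots,q_k$ levels, the largest of these numbers being $q$. It is necessary that $q_1\cdots q_k$ divides $mn$ and that the product of any $t$ of the $q_i$ divides both $m$ and $n$.

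We prove that, for every strength and all numbers of levels, these conditions are sufficient provided that $m\geq 400(20q^3)^{2t}k^{2t+1}$. The exponent of $k$ cannot be reduced below $\lfloor t/2\rfloor$. For $t=1$ we determine existence for all $m$ and $n$. This extends the theorem of Rahim and Cavenagh (2021), who treated $t=1$ with $q_1=\dots=q_k$.

For two-level factors, assuming that a Hadamard matrix of one specified order exists, we also give necessary and sufficient conditions for strength $2$, and for strength $3$ when $k\geq 11$.
\end{abstract}

\noindent{\bf Keywords}: Row-column factorial design, mixed levels, orthogonal array, double confounding, frequency rectangle, Hadamard matrix.

\section{Introduction}

Write $[q]$ for the set $\{0,1,\dots,q-1\}$. Imagine a field trial of six varieties, three fertilisers and two sowing dates, on a $6\times 6$ grid of plots whose fertility varies in both directions. Table~\ref{tab:six} uses each of the $36$ treatments once. Each factor takes its levels equally often along every row and column, so no main effect is confounded with either direction.

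\begin{table}[H]
\centering
\begin{tabular}{cccccc}
311&220&100&021&501&410\\
200&411&020&510&121&301\\
120&000&511&401&310&221\\
011&521&400&320&201&110\\
500&111&321&210&420&001\\
421&300&211&101&010&520
\end{tabular}
\caption{An array of type $I(6,6;6,3,2)$.}\label{tab:six}
\end{table}

In general, let $\Omega=[q_1]\times\dots\times[q_k]$. A multiset of vectors from $\Omega$ has {\em strength} $t$ if, on any $t$ coordinates, all combinations of levels occur equally often. Such a multiset is an {\em orthogonal array}, denoted by $\OA(m,k,q,t)$ if it has size $m$ and every $q_i$ equals $q$. A multiset of strength $k$ is a {\em full factorial design}. A {\em row-column factorial design} of type $I(m,n;q_1,\dots,q_k;t)$ is an $m\times n$ array whose entries form a full factorial design, and whose rows and columns all have strength $t$. We omit $t$ when $t=1$, and we write $I_k(m,n,q,t)$ when every $q_i$ equals $q$.

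Let $N=q_1\cdots q_k$, and let $Q$ be the least common multiple of the products $\prod_{i\in S}q_i$ with $|S|=t$. Counting shows that a design can exist only if
\begin{equation}\label{eq:div}
Q\mid m,\qquad Q\mid n,\qquad N\mid mn.
\end{equation}

We begin with what is known about the converse. Godolphin \cite{G} dealt with strength $1$ when all factors have two levels and $m$ and $n$ are powers of $2$. Rahim and Cavenagh allowed any dimensions and any common number of levels.

\begin{theorem}[\cite{RC1}]\label{thm:RC1}
Let $m\leq n$ and $q\geq2$. An array of type $I_k(m,n,q,1)$ exists if and only if $q\mid m$, $q\mid n$, $q^k\mid mn$ and neither of the following holds: (i) $k=q=m=2$ and $n\equiv2\pmod 4$; (ii) $k=2$ and $q=m=n=6$.
\end{theorem}

The same authors studied higher strength in \cite{RC2}. They treated strength $2$ when $q$ is a prime power and both dimensions are powers of $q$, and strength $3$ when $q=2$ and both dimensions are powers of $2$. For $q=t=2$ they also settled $m\leq 20$, and they settled $m\equiv4\pmod 8$ subject to a conjecture that strengthens the Hadamard conjecture. We use the following parts of their work.

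\begin{theorem}[\cite{RC2}]\label{thm:RC2}
Let $a\leq b$ and $k\leq a+b$. There is an array of type $I_k(2^a,2^b,2,2)$ if $a\geq3$ and $2\leq k<2^a$, and one of type $I_k(2^a,2^b,2,3)$ if $a\geq5$ and $3\leq k\leq2^{a-1}$. There is no array of type $I_3(4,n,2,2)$ with $n\equiv4\pmod8$.
\end{theorem}

There are related results for a single orthogonal array. Mixed orthogonal arrays of strength $2$ with at most six factors are almost completely classified \cite{CJL,SCS}. If rows and columns are regarded as two further factors, this settles our problem for $(k,t)=(2,1)$. For $k\geq3$ it gives only pairwise orthogonal frequency rectangles, which need not form a full factorial design. Kuperberg, Lovett and Peled \cite{KLP} showed that an $\OA(m,k,q,t)$ exists for all multiples $m$ of $q^t$ beyond $(ckq/t)^{ct}$, where $c$ is an absolute constant. Lovett, Rao and Vardy \cite{LRV} adapted that method to partitions into designs. In our problem one needs two partitions into orthogonal arrays, crossing each other as rows and columns.

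Our main result applies to every strength and all numbers of levels.

\begin{theorem}\label{thm:main}
Let $1\leq t\leq k$, let $q_1,\dots,q_k\geq2$, and put $q=\max_iq_i$. Suppose that
\[
n\geq m\geq M:=400\,(20q^3)^{2t}\,k^{2t+1}.
\]
Then an array of type $I(m,n;q_1,\dots,q_k;t)$ exists if and only if \eqref{eq:div} holds.
\end{theorem}

For fixed $q$ and $t$ the bound $M$ is polynomial in $k$, whereas $N\geq2^k$. The theorem therefore reaches designs in which each treatment occurs just once. For instance, for each $t$ and all large $k$ it gives an array of type $I_k(2^{k-t}3^t,\,2^t3^{k-t},6,t)$. Rao's bound (see \cite{HSS}) forces $m\geq\binom{k}{\lfloor t/2\rfloor}$, so the exponent $2t+1$ cannot be replaced by anything smaller than $\lfloor t/2\rfloor$.

For strength $1$ we remove the bound on $m$ altogether. Mixing the levels creates no exceptions beyond those of Theorem~\ref{thm:RC1}.

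\begin{theorem}\label{thm:one}
Let $m\leq n$ and $q_1,\dots,q_k\geq2$. An array of type $I(m,n;q_1,\dots,q_k)$ exists if and only if each $q_i$ divides $m$ and $n$, $N$ divides $mn$, and neither of the following holds:
\begin{enumerate}
\item[(i)] $k=2$, $q_1=q_2=m=2$ and $n\equiv2\pmod4$;
\item[(ii)] $k=2$ and $q_1=q_2=m=n=6$.
\end{enumerate}
\end{theorem}

For $t\geq2$ we do not settle the range $m<M$ in general; it contains the Hadamard conjecture, since a column of an $I_{m-1}(m,n,2,2)$ yields a Hadamard matrix of order $m$. However, we show that this conjecture is the only remaining difficulty when $q=t=2$. In particular, the stronger conjecture of \cite{RC2} is not needed.

\begin{theorem}\label{thm:two}
Let $m\leq n$. Write whichever of $m$ and $n$ is divisible by the smaller power of $2$ (either one, in a tie) as $2^ah$ with $h$ odd. Suppose that a Hadamard matrix of order $4h$ exists.
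\begin{enumerate}
\item[(a)] For $k\geq2$, an array of type $I_k(m,n,2,2)$ exists if and only if $4\mid m$, $4\mid n$, $2^k\mid mn$, $k<m$, and $8\mid n$ in the case $(k,m)=(3,4)$.
\item[(b)] For $k\geq11$, an array of type $I_k(m,n,2,3)$ exists if and only if $8\mid m$, $8\mid n$, $2^k\mid mn$ and $k\leq m/2$.
\end{enumerate}
\end{theorem}

Sections 2 and 3 supply the constructions from which Theorem~\ref{thm:one} is deduced in Section 4. Theorem~\ref{thm:main} is proved in Section 5 and Theorem~\ref{thm:two} in Section 6.

\section{Recursive constructions}

The transpose of a design is a design, and coordinates may be permuted or deleted. Two designs with the same levels, strength and number of rows may be {\em glued} side by side, and similarly one above the other. In particular, $m$ and $n$ may be replaced by any multiples.

In Sections 2 to 4 the strength is $1$, and auxiliary arrays may have coordinates with just one level. Part (a) below is the mixed-level form of the product in \cite{RC1}.

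\begin{lemma}\label{lem:rec}
Suppose that there is an array $A$ of type $I(m,n;q_1,\dots,q_k)$.
\begin{enumerate}
\item[(a)] (Product.) If there is an array $A'$ of type $I(m',n';q_1',\dots,q_k')$, then there is one of type $I(mm',nn';q_1q_1',\dots,q_kq_k')$.
\item[(b)] (Splitting.) If $q_1=uv$, then there is an array of type $I(m,n;u,v,q_2,\dots,q_k)$.
\item[(c)] (Extension.) If $p\mid m$, then there is an array of type $I(m,np;q_1,\dots,q_k,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fill cell $((i,i'),(j,j'))$ by pairing $A(i,j)$ with $A'(i',j')$ coordinate by coordinate. All the relevant frequencies multiply. For (b), identify $[q_1]$ with $[u]\times[v]$.

For (c), index the columns by $[n]\times\Z_p$. In row $i$ and column $(j,z)$ place $A(i,j)$, followed by the new coordinate $i+z\bmod p$. As $z$ varies, each entry of $A$ receives each new level once. This gives the conditions on the rows and on the whole array. The new coordinate is balanced in each column because $p\mid m$.
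\end{proof}

\section{Prime power constructions}

The next construction uses a pair of coprime polynomials, an idea applied to orthogonal Latin squares in \cite{MGFL}.

\begin{lemma}\label{lem:prime}
Let $p$ be prime and $1\leq a\leq b$, with $(p,a,b)\neq(2,1,1)$. If $0\leq e_i\leq a$ for each $i$ and $\sum_ie_i\leq a+b$, then there is an array of type $I(p^a,p^b;p^{e_1},\dots,p^{e_k})$.
\end{lemma}

\begin{proof}
In $\F_p[X]$ put $f=(X-1)^a$. Let $g$ be irreducible of degree $b$ if $b\geq2$, and let $g=X+1$ if $b=1$, in which case $p$ is odd. Then $f$, $g$ and $X$ are pairwise coprime. Index the rows by the linear functionals $\varphi$ on $\F_p[X]/(f)$ and the columns by the linear functionals $\psi$ on $\F_p[X]/(g)$. In cell $(\varphi,\psi)$ write the digits
\[
\varphi(X^j)+\psi(X^j),\qquad j\in[a+b].
\]
By the Chinese remainder theorem, the pairs $(X^j,X^j)$ form a basis for the direct sum of the two quotient rings. Hence each string in $\F_p^{a+b}$ occurs exactly once.

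Since $X$ is a unit in both rings, any $a$ consecutive powers of $X$ are linearly independent in each of them. Thus any $a$ consecutive digits take all values equally often in each row and column. Now use disjoint intervals of $e_1,\dots,e_k$ digits as the $k$ coordinates.
\end{proof}

\section{The case $t=1$}

Lemma~\ref{lem:prime} does not cover the prime $2$ when $m\equiv n\equiv2\pmod4$. In that situation we treat $2$ together with an odd prime. An array of type $I(v,v;v,v)$ is a pair of orthogonal Latin squares, and so exists for all $v\notin\{2,6\}$ \cite{BSP}.

\begin{lemma}\label{lem:2p}
Let $p$ be an odd prime and $s\geq1$, with $(p,s)\neq(3,1)$. There is an array of type $I(2p,2p^s;2p,2p,p,\dots,p)$, where $p$ is listed $s-1$ times.
\end{lemma}

\begin{proof}
For $p\geq5$, apply Lemma~\ref{lem:rec}(c) $s-1$ times to a pair of orthogonal Latin squares of order $2p$. For $p=3$ it likewise suffices to construct an array of type $I(6,18;6,6,3)$. We start from two base columns, displayed horizontally.
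\begin{center}
\begin{tabular}{c|cccccc}
row&0&1&2&3&4&5\\\hline
first column&000&112&340&521&231&452\\
second column&310&030&551&201&422&142
\end{tabular}
\end{center}
Let $\sigma=(0\,1\,2)(3\,4\,5)$, and call its two orbits {\em halves}. For each base column and each $(\alpha,\beta)\in\Z_3^2$, form a column by turning the entry $(x,y,z)$ in row $i$ into the entry $(\sigma^\alpha x,\sigma^\beta y,\sigma^\alpha z)$ in row $\sigma^{\alpha+\beta}i$. All $18$ columns have strength $1$, as the base columns do.

A base entry has three images in each row of its own half, and among these images each of $\alpha$ and $\beta$ takes every value once. Of the six base entries in either half of the rows, three have $x$ in each half and three have $y$ in each half. Hence the rows have strength $1$.

Finally, the nine images of $(x,y,z)$ are the vectors which share its value of $(\lfloor x/3\rfloor,\lfloor y/3\rfloor,(z-x)\bmod3)$. The twelve base entries have different values, so every vector occurs once.
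\end{proof}

\begin{lemma}\label{lem:merge}
Let $p$ be an odd prime, $k\geq2$ and $1\leq a\leq b$. Suppose that $0\leq e_i\leq a$ for each $i$, that $\sum_ie_i\leq a+b$, and that $(p,a,b,e_1,e_2)\neq(3,1,1,1,1)$. Then there is an array of type
\[
I(2p^a,2p^b;2p^{e_1},2p^{e_2},p^{e_3},\dots,p^{e_k}).
\]
\end{lemma}

\begin{proof}
Adding coordinates with $e_i=1$, to be deleted at the end, we may assume that $\sum_ie_i=a+b$. List the indices in order, with $i$ repeated $e_i$ times, and deal the list cyclically into piles $S_1,\dots,S_a$. No pile contains an index twice. Writing $|S_j|=s_j+1$, we have $s_j\geq1$ and $\sum_js_j=b$. By Lemma~\ref{lem:prime} there is a $p\times p^{s_j}$ design $A_j$ with $p$ levels in the coordinates of $S_j$ and one level elsewhere.

If $p=3$ and every pile is $\{1,2\}$, then $a=b=e_1=e_2\geq2$, and a pair of orthogonal Latin squares of order $2\cdot3^a$ is the required array.

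Otherwise choose $j$ such that $p\neq3$ or $S_j\neq\{1,2\}$. By Lemma~\ref{lem:rec}(a), it suffices to replace $A_j$ by a $2p\times2p^{s_j}$ design with twice as many levels in each of coordinates $1$ and $2$. Put $c=|S_j\cap\{1,2\}|$. The replacement needs $c$ coordinates with $2p$ levels, $2-c$ with two levels, and $s_j+1-c$ with $p$ levels. If $(p,s_j)\neq(3,1)$, split $2-c$ of the first two coordinates of the array in Lemma~\ref{lem:2p}. If $(p,s_j)=(3,1)$ then $c\leq1$, and we use Table~\ref{tab:six}, splitting its first coordinate when $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Necessity follows from \eqref{eq:div} and Theorem~\ref{thm:RC1}. For sufficiency, define the {\em $p$-part} of the parameters, for a prime $p\mid N$, by replacing each of $m,n,q_1,\dots,q_k$ with the largest power of $p$ dividing it. If every $p$-part is realised by an array, then their product can be glued to copies of itself to give the design.

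Up to transposition, Lemma~\ref{lem:prime} realises every $p$-part, except when $p=2$ and $m\equiv n\equiv2\pmod4$. In that case at most two of the $q_i$ are even. If only one is, a Latin square of order $2$ realises the $2$-part. So suppose that $q_1$ and $q_2$ are even.

If Lemma~\ref{lem:merge} applies to some odd prime $p\mid N$, it realises the $2$-part and the $p$-part together, and we multiply by arrays for the other primes. If not, then either $N=4$, or $3$ is the only odd prime dividing $N$ and its exponents satisfy $a=b=e_1=e_2=1$. Hence $k=2$ and $q_1=q_2\in\{2,6\}$, and Theorem~\ref{thm:RC1} completes the proof.
\end{proof}

\section{The case of arbitrary $t$}

We now prove Theorem~\ref{thm:main}. We plant small configurations, called switches, in an otherwise arbitrary array. A random rearrangement within the rows makes the columns nearly balanced, and some of the switches then remove the errors exactly. Repeating the process on the transpose repairs the rows without changing the content of any column.

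Reserving configurations to correct an approximate solution is the idea of the absorbing method \cite{RRS,K}. The counts $\nu_\ba$ below are those used in \cite{KLP}, and our cubes are analogues of the null designs of Graver and Jurkat \cite{GJ}.

\subsection{Cubes and switches}

Throughout this section put
\[
w=q_1\cdots q_t,\qquad K=(10kq)^t.
\]
Thus $w\mid Q$ and $2^t\leq w\leq q^t$. The {\em support} of $\ba\in\Omega$ is the set of $i$ with $a_i\neq0$, and its size is the {\em weight} $|\ba|$. Let $P=\{\ba\in\Omega:1\leq|\ba|\leq t\}$. Write $\ba\preceq\bx$ if $\bx$ agrees with $\ba$ on the support of $\ba$, and let $q_\ba$ be the product of the $q_i$ over that support. For a multiset $L$, let $\nu_\ba(L)$ count the $\bx\in L$ with $\ba\preceq\bx$. The {\em $\ba$-error} of $L$ is $\nu_\ba(L)-|L|/q_\ba$.

\begin{lemma}\label{lem:test}
If the $\ba$-error of $L$ is zero for all $\ba\in P$, then $L$ has strength $t$.
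\end{lemma}

\begin{proof}
Prescribe levels on a set $S$ of at most $t$ coordinates. We claim that exactly $|L|/\prod_{i\in S}q_i$ members of $L$ have these levels. If no prescribed level is zero, this is the hypothesis (or is trivial, if $S$ is empty). If level $0$ is prescribed at $i$, the count equals that with $i$ omitted from $S$, less those with the $q_i-1$ non-zero levels at $i$. The claim follows by induction on the number of zeros.
\end{proof}

For $\ba\in P$, an {\em $\ba$-cube} is a set $C$ of $2^{|\ba|}$ vectors obtained by fixing the coordinates outside the support of $\ba$, and letting $x_i$ range over $\{0,a_i\}$ for each $i$ in the support. Let $C^+$ and $C^-$ consist of the members with, respectively, an even and an odd number of zeros in the support of $\ba$. There are $N/q_\ba$ different $\ba$-cubes, and they are pairwise disjoint.

\begin{lemma}\label{lem:cube}
Let $C$ be an $\ba$-cube and $\bb\in P$. Then $\nu_\bb(C^+)-\nu_\bb(C^-)$ is $0$ or $1$. It is $1$ if $\bb=\ba$, and it is $0$ unless $\ba\preceq\bb$.
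\end{lemma}

\begin{proof}
If $\ba\preceq\bb$, the only member of $C$ that can be counted by $\nu_\bb$ is the one with $\ba\preceq\bx$. This member lies in $C^+$, and is counted when $\bb=\ba$.

Otherwise $b_i\neq a_i$ for some $i$ in the support of $\ba$. If $b_i\neq0$, no member of $C$ is counted. If $b_i=0$, exchanging $0$ and $a_i$ in coordinate $i$ is a bijection from $C^+$ to $C^-$ which preserves the condition $\bb\preceq\bx$.
\end{proof}

Suppose that the rows of an array are partitioned into sets called {\em bands}. An {\em $\ba$-switch} is a $2^{|\ba|-1}\times2$ subarray within one band, whose two columns hold the sets $C^+$ and $C^-$ of some $\ba$-cube. Its rows and columns need not be adjacent. The column of the array holding $C^+$ is the {\em tail} of the switch, and the column holding $C^-$ is its {\em head}. To {\em flip} the switch is to exchange its two entries in each of its rows.

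By Lemma~\ref{lem:cube}, a flip moves one unit of $\ba$-error from tail to head. It may also move one unit of $\bb$-error in the same direction when $\ba\preceq\bb$, and it changes no other error. To allow for these side effects we use more switches for vectors of larger weight. Put $c_\ba=10^{|\ba|-1}|\ba|!$. Then
\begin{equation}\label{eq:c}
8\sum_{\ba\in P}c_\ba\leq K,\qquad\text{and}\qquad
1+9\sum_{\substack{\ba\in P\setminus\{\bb\}\\ \ba\preceq\bb}}c_\ba\leq c_\bb\quad\text{for all }\bb\in P.
\end{equation}
Indeed, at most $(kq)^j/j!$ vectors have weight $j$, so the left side of the first inequality is at most $\frac45\sum_{j=1}^t(10kq)^j\leq K$. The second is an equality if $|\bb|=1$. If $|\bb|=j\geq2$, then $c_\bb\geq20$ and its left side is
\[
1+9c_\bb\sum_{s=1}^{j-1}\frac{10^{-s}}{s!}\leq\Bigl(\frac1{20}+9(e^{1/10}-1)\Bigr)c_\bb<c_\bb.
\]

\subsection{Balancing the columns}

We use three standard facts. The first two concern a sum $Y$ of independent random variables, with mean $\mu$ (see \cite{H,JLR}).
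\begin{itemize}
\item (Hoeffding.) If the $i$th summand lies in $[0,h_i]$, then $\Pr(|Y-\mu|>E)\leq2\exp(-2E^2/\sum_ih_i^2)$.
\item (Chernoff.) If the summands lie in $\{0,1\}$, then $\Pr(|Y-\mu|>\mu/8)\leq2\exp(-\mu/192)$.
\item (Integral flows \cite{FF}.) Let integers $d(v)$ with sum zero be assigned to the vertices of a directed multigraph. Suppose that at least $\sum_{v\in U}d(v)$ arcs leave each vertex set $U$. Then there is a set of arcs in which each vertex $v$ has out-degree minus in-degree equal to $d(v)$.
\end{itemize}

\begin{lemma}\label{lem:key}
Let $\ell$, $r$ and $E$ be positive integers with
\begin{equation}\label{eq:key}
Q\mid\ell,\qquad E\leq\ell/24,\qquad 2E^2>w\ell\ln(rK).
\end{equation}
Consider an $\ell\times r$ array whose entries form a full factorial design on $\Omega$, with bands of at most $w$ rows. Suppose that, for each $\ba\in P$, exactly $8c_\ba Er$ of its $\ba$-switches are marked, and that no two marked switches in the same band share a column. Let each band be assigned a transitive group of permutations of the columns, this being the full symmetric group whenever the band contains a marked switch.

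Then we can apply to each band an element of its group, and afterwards flip some marked switches, so that every column has strength $t$.
\end{lemma}

\begin{proof}
Choose the permutations uniformly and independently from the given groups. Put $\gamma_\ba=8c_\ba E$. Let $D_\ba$ be the directed multigraph on the columns with an arc from tail to head for each of the $\gamma_\ba r$ marked $\ba$-switches, in its new position. We claim that, with positive probability, the following hold for every $\ba\in P$.
\begin{enumerate}
\item[(i)] The $\ba$-error of each column has absolute value at most $E$.
\item[(ii)] Every in-degree and out-degree of $D_\ba$ lies between $7\gamma_\ba/8$ and $9\gamma_\ba/8$.
\item[(iii)] Every set $U$ of at most $r/2$ columns contains both ends of at most $3\gamma_\ba|U|/4$ arcs of $D_\ba$.
\end{enumerate}
Let $\theta=2E^2/(w\ell)$. By \eqref{eq:key} and $w\geq2$, we have $\theta\leq E/24\leq\gamma_\ba/192$ and $re^{-\theta}<1/K$. Fix $\ba$.

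By transitivity, each entry lands in a given column with probability $1/r$. So the value of $\nu_\ba$ on that column has mean $\ell/q_\ba$. It is a sum of independent contributions from the bands, and the squares of the band heights sum to at most $w\ell$. Thus (i) fails with probability at most $2re^{-\theta}$.

Each in-degree or out-degree is a sum of independent indicators, one for each band, and has mean $\gamma_\ba$. Thus (ii) fails with probability at most $4re^{-\theta}$.

For (iii), let $|U|=u$ with $1\leq u\leq r/2$, and let $Y$ count the arcs inside $U$. Any $j$ specified marked switches all land inside $U$ with probability at most $(u/r)^{2j}$. This is because different bands are independent, while the columns of the switches within a band are sampled without replacement. Expanding $(1+\frac12)^Y$ as a sum over sets of arcs therefore gives
\[
\mathbb{E}\,(3/2)^Y\leq\Bigl(1+\frac{u^2}{2r^2}\Bigr)^{\gamma_\ba r}\leq e^{\gamma_\ba u/4}.
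\]
Since $\frac34\ln\frac32-\frac14>\frac1{20}$, Markov's inequality yields $\Pr(Y>3\gamma_\ba u/4)\leq e^{-\gamma_\ba u/20}\leq e^{-\theta u}$. Thus (iii) fails with probability at most $\sum_{u\geq1}(re^{-\theta})^u\leq2re^{-\theta}$.

By \eqref{eq:c}, the total probability of failure is at most $8|P|re^{-\theta}\leq Kre^{-\theta}<1$. This proves the claim, and we fix permutations for which (i)--(iii) hold.

If $|U|\leq r/2$, then by (ii) and (iii) at least $\gamma_\ba|U|/8$ arcs of $D_\ba$ leave $U$, and at least that many enter it. Hence, for every set $U$ of columns,
\begin{equation}\label{eq:cut}
\text{at least }c_\ba E\min\{|U|,r-|U|\}\text{ arcs of }D_\ba\text{ leave }U.
\end{equation}

Now take the vectors $\bb\in P$ in order of non-decreasing weight. At the step for $\bb$ we flip only marked $\bb$-switches, each at most once. Consider the $\bb$-error of a column just before this step. An earlier step, for $\ba$ say, can have affected it only if $\ba\preceq\bb$. In that step it was raised by at most the in-degree of the column in $D_\ba$, and lowered by at most the out-degree. The net change therefore had absolute value at most $9\gamma_\ba/8=9c_\ba E$. By (i) and \eqref{eq:c}, the current $\bb$-error has absolute value at most $c_\bb E$.

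The $\bb$-errors of the columns are integers because $q_\bb\mid\ell$, and they sum to zero because the entries form a full factorial design. Their sum over any set $U$ is thus at most $c_\bb E\min\{|U|,r-|U|\}$. By \eqref{eq:cut}, the integral flow theorem gives a set of $\bb$-switches whose flips make all these errors zero. No later vector $\ba$ satisfies $\ba\preceq\bb$, so they remain zero. After the last step, Lemma~\ref{lem:test} applies to every column.
\end{proof}

\subsection{Balancing in both directions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:div}. We first reduce to the case $m\leq n\leq2mN$. The integer $n_0=\mathrm{lcm}(Q,N/\gcd(N,m))$ divides both $N$ and $n$, and \eqref{eq:div} holds with any multiple of $n_0$ in place of $n$. Let $n_1$ be the least multiple of $n_0$ with $n_1\geq m$, so that $n_1\leq\min\{n,mN\}$. Then $n$ is a sum of multiples of $n_0$ lying in $[n_1,2n_1)$, and the reduction follows by gluing.

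\medskip\noindent{\bf Step 1: The parameters.}
Put
\[
\delta=\frac1{4K(2q)^t}=\frac1{4(20kq^2)^t},\qquad E_1=\lfloor\delta m\rfloor,\qquad E_2=\lfloor\delta n\rfloor.
\]
We have $\delta^2M/w\geq25q^tk\geq25tqk$. On the other hand, using $\ln x\leq x/2$ for $x=q$ and $x=k$,
\[
\ln(2MNK)\leq\ln\bigl(800\cdot4000^tq^{7t+k}k^{3t+1}\bigr)\leq7+9t+\tfrac12(7t+k)q+2tk\leq13tqk.
\]
Since $x/\ln(2xNK)$ is increasing for $x\geq1$, it follows that $\delta^2m>w\ln(2mNK)$. Also $\delta m\geq100$, so $2E_1^2\geq\delta^2m^2$ and $2E_2^2\geq\delta^2n^2$. Hence \eqref{eq:key} holds both for $(\ell,r,E)=(m,n,E_1)$ and for $(\ell,r,E)=(n,m,E_2)$.

\medskip\noindent{\bf Step 2: Choosing the cubes.}
Take $mn/N$ labelled copies of $\Omega$. For each $\ba\in P$ we select from them $8c_\ba E_1n$ $\ba$-cubes, called {\em column cubes}, and a further $8c_\ba E_2m$, called {\em row cubes}. By \eqref{eq:c}, the total number of cubes of either kind is at most
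\begin{equation}\label{eq:count}
K\delta mn=\frac{mn}{4(2q)^t}\leq\frac{mn}{8w}.
\end{equation}
Together they therefore have at most $mn/(2q^t)$ elements. For each $\ba$, the copies of $\Omega$ contain $mn/q_\ba\geq mn/q^t$ pairwise disjoint $\ba$-cubes. So if we select the cubes one at a time, there is always one available that avoids all those selected earlier. We choose them to be pairwise disjoint in this way.

\medskip\noindent{\bf Step 3: Filling the array.}
In an empty $m\times n$ array, form $\lfloor m/4\rfloor$ {\em thin} bands of two rows and $\lfloor m/(2w)\rfloor$ {\em thick} bands of $w$ rows. Each remaining row is a band on its own. Partition the columns into $n/w$ {\em stacks} of $w$ columns.

Place each column cube as a switch in a thick band, so that cubes in the same band use disjoint pairs of columns. Give each row cube $C$ its own intersection of a thin band with a stack, and place $C^+$ in one row of this intersection and $C^-$ in the other. There is room for all the cubes by \eqref{eq:count}, because $m\geq400w$ implies that both $\lfloor m/(2w)\rfloor\lfloor n/2\rfloor$ and $\lfloor m/4\rfloor n/w$ are at least $mn/(8w)$. Put the unused vectors into the remaining cells arbitrarily.

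\medskip\noindent{\bf Step 4: Balancing.}
Apply Lemma~\ref{lem:key} with $E=E_1$ and with the column cubes marked. To each thin band assign the transitive group of permutations that map stacks to stacks, and to every other band assign the symmetric group. All columns now have strength $t$.

No flip has touched a thin band. So each row cube still lies in its own intersection of a thin band with a stack, with $C^+$ in one row and $C^-$ in the other. Transpose the array and take the stacks as its bands. The row cubes become switches, no two of which share a column in the same band. Mark these, and apply Lemma~\ref{lem:key} with $E=E_2$ and symmetric groups throughout.

After we transpose back, all rows have strength $t$. The second application has moved entries only within columns, so the columns still have strength $t$.
\end{proof}

\section{The case $q=2$}

In this section we rearrange the entries within each column of an addition table. That strategy appears in \cite[Lemma 14]{RC2}, for binary designs of strength $2$ under a linear independence hypothesis. The rearrangement below needs no such hypothesis, and works for every $q$ and $t$.

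\begin{lemma}\label{lem:rot}
Let $t\leq a\leq k-t$. Suppose that:
\begin{enumerate}
\item[(i)] there is an $\OA(m,k,q,t)$ whose first $a$ coordinates form a full factorial design;
\item[(ii)] for some $s$, there is an $\OA(s,a,q,t)$ and a partition of $\Z_q^{k-a}$ into $s$ sets of equal size, each of strength $t$.
\end{enumerate}
Then there is an array of type $I_k(m,q^{k-a},q,t)$.
\end{lemma}

\begin{proof}
Split the orthogonal array $L$ in (i) into $m/q^a$ sets $\{(u,f_i(u)):u\in\Z_q^a\}$. In (ii), let the orthogonal array have vectors $y_1,\dots,y_s$, and let the partition be $B_1,\dots,B_s$. Index the rows by the pairs $(i,u)$ and the columns by $\Z_q^{k-a}$. In row $(i,u)$ and column $v\in B_j$ place
\[
\bigl(u+y_j,\ f_i(u+y_j)+v\bigr).
\]
Column $v$ is the translate $L+(0,v)$, and so has strength $t$. For each $i$, the rows $(i,u)$ together contain every vector of $\Z_q^k$ once.

Row $(i,u)$ is the union over $j$ of $\{u+y_j\}\times(f_i(u+y_j)+B_j)$. Prescribe the levels of $t_1$ of the first $a$ coordinates and of $t-t_1$ of the others. Exactly $s/q^{t_1}$ values of $j$ meet the first requirement, and each contributes $|B_1|/q^{t-t_1}$ vectors meeting the second. Hence the row has strength $t$.
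\end{proof}

\begin{corollary}
Let $q\geq2$ and $k\geq t(t+2)$. An array of type $I_k(m,q^{k-t},q,t)$ exists if and only if an $\OA(m,k,q,t)$ exists.
\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency take $a=t$ and $s=q^t$. Partition $\Z_q^{k-t}$ according to the sums over $t$ disjoint sets of $t+1$ coordinates. Fixing any $t$ coordinates leaves a free coordinate in each sum, so each part has strength $t$.
\end{proof}

For $q=2$ we obtain partitions from codes in the usual way \cite{HSS}. Let $G$ generate a binary linear code of dimension $d$ and minimum distance greater than $t$, padded with zero coordinates if necessary. The rows of $G$ together with any $t$ unit vectors are linearly independent. Hence the $2^d$ fibres of $v\mapsto Gv$ have equal size and strength $t$.

We also need three small arrays. Their parameters lie in the range treated in \cite{RC2}, and we include short constructions for completeness.

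\begin{lemma}\label{lem:small}
There are arrays of types $I_4(12,12,2,2)$, $I_5(12,8,2,2)$ and $I_6(12,16,2,2)$.
\end{lemma}

\begin{proof}
The zero vector and the eleven cyclic windows of length $6$ in $11011100010$ form an $\OA(12,6,2,2)$, namely six factors of the Plackett--Burman design. We split it into three sets $T_j$ and attach a linear map $\varphi_j$ to each.
\begin{center}
\begin{tabular}{c|cccc|c}
$j$&\multicolumn{4}{c|}{$T_j$}&$\varphi_j(\bx)$\\\hline
1&000000&011100&100010&111000&$(x_1+x_2+x_3,\ x_1+x_4+x_5)$\\
2&000101&010110&101110&110111&$(x_1+x_2+x_4,\ x_3+x_4+x_5)$\\
3&001011&011011&101101&110001&$(x_1+x_2+x_5,\ x_2+x_3+x_4)$
\end{tabular}
\end{center}
Both $\varphi_j$ and $\bx\mapsto(x_1,x_2)$ map $T_j$ bijectively onto $\F_2^2$.

For $k\in\{5,6\}$, keep the first $k$ coordinates. Index the rows by the pairs $(j,y)$ with $y\in\F_2^2$, and the columns by the $v\in\F_2^k$ with $v_1=v_2=0$. In each cell place the member of $T_j+v$ on which $\varphi_j$ equals $y$. Each column is a translate of the orthogonal array. For fixed $j$ the sets $T_j+v$ partition $\F_2^k$. So the entries form a full factorial design, and row $(j,y)$ is the whole fibre $\varphi_j^{-1}(y)$. This fibre has strength $2$, since the components of $\varphi_j$ generate a code of minimum distance $3$.

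For $k=4$, note that each of $x_3+x_4$, $x_4+x_5$ and $x_3+x_5$ is zero on six of the twelve vectors. Hence $d=(x_3+x_4,x_4+x_5)$ takes each value three times. Label the vectors by the pairs $(i,d)$ with $i\in\Z_3$, and index rows and columns by $\Z_3\times\F_2^2$. In row $(i,u)$ and column $(j,v)$, take the vector $\bx$ labelled $(i+j,u+v)$ and write
\[
(x_1,\,x_2,\,x_3+u_1,\,x_4+u_2)=(x_1,\,x_2,\,x_4+v_1,\,x_5+v_2).
\]
The two expressions show that the rows and the columns have strength $2$. Every pair $(\bx,u)$ arises three times, so the entries form a full factorial design.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Necessity follows from \eqref{eq:div}, Rao's bound and the last statement of Theorem~\ref{thm:RC2}. For sufficiency, let $t\in\{2,3\}$ be the strength. We drop the convention $m\leq n$ and transpose if necessary, so that $m=2^ah$. Let $2^b$ be the largest power of $2$ dividing $n$. Then $t\leq a\leq b$ and $k\leq a+b$.

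\medskip\noindent{\bf Case I: $t=a=2$ and $k\leq6$.}
For $k=2$, glue copies of a Latin square on the symbols $\F_2^2$. For $k=3$ and $8\mid n$, glue copies of the addition table whose rows are indexed by the even-weight vectors of $\F_2^3$ and whose columns are indexed by $\F_2^3$. For $k=3$ and $8\nmid n$, both dimensions are at least $12$, and we delete a coordinate from the design with $k=4$.

For $4\leq k\leq6$, we have $m=12+8j$ with $j\geq0$. Moreover $n$ is a sum of $8$s and $12$s if $k=4$, a multiple of $8$ if $k=5$, and a multiple of $16$ if $k=6$. Theorem~\ref{thm:RC2} gives an $I_k(8,8,2,2)$. We glue copies of this and of the arrays in Lemma~\ref{lem:small}, transposing and deleting coordinates where needed.

\medskip\noindent{\bf Case II: All other parameters.}
If $t=2$ and $k<2^a$ then $a\geq3$, while if $t=3$ and $k\leq2^{a-1}$ then $a\geq5$. In these situations Theorem~\ref{thm:RC2} and gluing suffice. We may therefore assume that $k\geq\max\{7,2^a\}$ if $t=2$, and that $k\geq\max\{11,2^{a-1}+1\}$ if $t=3$. Since $2^{k-a}\mid n$, it is enough to verify the hypotheses of Lemma~\ref{lem:rot}.

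Let $H$ be the Kronecker product of a Hadamard matrix of order $4h$ with $a-t$ Hadamard matrices of order $2$, each having a first column of ones. Two non-constant columns of the first factor, and the non-constant column of each other factor, give $a-t+2$ columns of $H$ that form a full factorial design. If $t=2$, deleting the constant column of $H$ leaves an $\OA(m,m-1,2,2)$. If $t=3$, placing $H$ above $-H$ gives an $\OA(m,m/2,2,3)$, in which the formerly constant column extends the full factorial design by one coordinate. In either case some $a$ coordinates form a full factorial design. Keeping these and $k-a$ others gives (i).

For (ii), use the following table. Here $V_a$ is the set of even-weight vectors in $\F_2^a$, which has strength $a-1$. Codes are listed by length, dimension and minimum distance.
\begin{center}
\begin{tabular}{cccc}
$t$&$a$&$\OA(s,a,2,t)$&code\\\hline
2&$2,\ 3$&$\F_2^2,\ V_3$&$[5,2,3]$\\
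2&$\geq4$&$\F_2^a$&$[3a,a,3]$\\
3&$3,\ 4$&$\F_2^3,\ V_4$&$[7,3,4]$\\
3&$5$&$V_5$&$[8,4,4]$\\
3&$\geq6$&$\F_2^a$&$[4a,a,4]$
\end{tabular}
\end{center}
The first code is generated by $11100$ and $00111$. The third and fourth are the simplex and extended Hamming codes, and the other two are direct sums of repetition codes. Our lower bounds on $k$ ensure that each length is at most $k-a$. So each code gives the required partition of $\F_2^{k-a}$, and Lemma~\ref{lem:rot} applies.
\end{proof}

\end{document}
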